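\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Optimal Information Combining When the Learnability Ratio Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that fuses the readings of several biased agents seldom has ground truth, so it must learn their biases from the way they disagree. Alamouti and Arjomandi measure the possible gain by the learnability ratio, the share of an agent's bias that its covariates explain, and advise computing this ratio before deciding to learn. But the ratio depends on the unknown biases. This paper asks whether it can itself be learned, and what it costs not to know it.

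We answer both questions for nonparametric biases and an unknown covariate density. Let $\Lambda$ be the weighted power of the learnable biases, known only to lie in $[a,b]$. Even when the biases are identifiable, and the sample size tends to infinity with the system held fixed, no estimator of $\Lambda$ has a smaller worst-case error than a constant guess. We characterize the guarantees that a combiner can give: a continuous bound $\phi(\Lambda)$ on the limiting excess risk is achievable if and only if $\phi(u)\ge\int_a^u(1-\gamma)^2+\int_u^b\gamma^2$ for some function $\gamma$. The minimax excess risk is therefore exactly $(b-a)/4$, and knowing the single number $\Lambda$ suffices to match an oracle that knows every bias function. A bound on a higher moment removes the penalty if and only if the agents cannot extract an approximately common bit from their covariates. One convex fit followed by shrinkage attains these limits.
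\end{abstract}

\section{Introduction}

Sensors, forecasters and annotators make errors that depend on the conditions in which they work. If the true value of the measured quantity is available, these errors can be removed by regression. Usually it is not, and the only evidence about one agent's bias is its disagreement with the others.

Alamouti and Arjomandi \cite{AA} split the bias of agent $i$ into a function $f_i$ of its covariates and an unpredictable remainder of variance $\tau_i^2$. They call $\lambda_i=\E f_i^2/\beta_i^2$, where $\beta_i^2=\E f_i^2+\tau_i^2$, the learnability ratio. They express the gain from bias learning through these ratios and recommend learning when their average exceeds one half. The ratios enter that theory as given numbers, although they are functionals of the very biases that are to be learned.

This leads to our question. Can the learnability ratio be learned without ground truth? If it cannot, how much accuracy does a combiner lose by not knowing it?

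We use the scalar model of \cite{AA}, with $K\ge2$ agents:
\begin{equation}\label{eq:model}
Y_{i,t}=\theta_t+f_i(X_{i,t})+e_{i,t},\qquad i=1,\dots,K .
\end{equation}
The pairs $(\theta_t,X_t)$ are i.i.d., and $X_t=(X_{1,t},\dots,X_{K,t})$ has an unknown law $Q$ on $\cX=\prod_i\R^{p_i}$. The parameter may depend on the covariates in any way. (In the experiment of \cite{AA} it is a linear function of them.) The terms $e_{i,t}\sim\mathcal N(0,v_i)$ collect the unpredictable bias and the measurement noise. They are independent of each other and of everything else, and the $v_i>0$ are known. Put
\[
v^*=\Big(\sum_i 1/v_i\Big)^{-1},\qquad w_i=v^*/v_i ,
\]
and let a bar denote the $w$-weighted average over agents. A constant offset shared by all agents can never be detected, so we assume $\E_Q\bar f=0$. An oracle that knows the $f_i$ reports $\bar Y_t-\bar f(X_t)$ and has mean squared error $v^*$.

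The ratios enter the bound of \cite[Theorem 1]{AA} through its numerator $\Lambda=\sum_iw_i\lambda_i\beta_i^2$, which we call the learnable power. Suppose the designer knows that $\Lambda\in[a,b]$. We make three contributions.

First, we find all the limiting risks that can be guaranteed. When the biases are identifiable and only second moments are assumed, excess risk at most $\phi(\Lambda)$ is achievable if and only if $\phi$ dominates
\begin{equation}\label{eq:profile}
\phi_\gamma(u)=\int_a^u(1-\gamma(y))^2\,dy+\int_u^b\gamma(y)^2\,dy
\end{equation}
for some $\gamma:[a,b]\to[0,1]$. The minimax excess risk is $(b-a)/4$. The largest fraction of the learnable power whose removal can be guaranteed is $2\sqrt a/(\sqrt a+\sqrt b)$.

Second, we show that the data cannot narrow the interval. No test consistently separates low from high learnability, and no estimator of $\Lambda$ beats the midpoint of $[a,b]$ in the worst case. These lower bounds are stronger than slow rates of convergence, because we fix the system first and then let the sample size tend to infinity.

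Third, we determine when a tail assumption helps. A bound on a moment of order $s>2$ restores oracle performance, and makes the ratios estimable, exactly when the agents cannot approximately agree on a nontrivial bit by looking at their own covariates.

The mechanism is as follows. A bias pattern that is nearly common to all agents shows up only in the rare rounds where their versions of it differ. The same differences would be produced by a bias that is active only in those rounds, if each agent's covariates happened to encode when they occur. That bias has negligible power, and no finite sample excludes such an encoding. The ambiguity can be repeated with mutually orthogonal patterns. The competing explanations of the data then lie along a copy of the Wiener spiral $u\mapsto\one_{[a,u]}\in L^2[a,b]$ \cite{Kol}, indexed by their power, and \eqref{eq:profile} is the squared distance from the point $\gamma$ to the point $u$ of this curve.

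\section{Related Work}

\subsection{Multi-Source Information Fusion}

The model, the weights and the learnability ratio come from \cite{AA}. The proof of Theorem 1 there assumes that the fitted biases converge to the true ones. We determine when this is possible under moment assumptions, and what can be achieved when it is not. Blind sensor calibration \cite{BN} recovers gains and offsets by assuming that the signal lies in a known subspace. Recent limits on debiasing model judges \cite{Xu} and on bias-cancelling weights \cite{Kur} exhibit different systems that cannot be told apart by the relevant data. Our main lower bounds concern classes in which the data distribution determines the biases uniquely.

\subsection{Bias Correction and Calibration}

With ground truth, every square-integrable bias can be learned under every covariate law \cite{Stone77}. The explained variance can then be estimated too \cite{DGLW}, sometimes from far fewer samples than learning requires \cite{KV}.

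Without ground truth and with $K=2$, the difference $Y_1-Y_2$ follows an additive regression model whose separate components we need. Failure of their uniqueness is known as concurvity \cite{BHT}. The recovery results of Stone \cite{Stone85} and, most recently, of Ferrere, Gamboa and Loubes \cite{FGL} assume smoothness and a joint density bounded above and below, and they give rates. We give no rates. We drop smoothness, allow singular joint laws, and obtain a condition for consistency that is both necessary and sufficient.

The first step of our algorithm is a quasi-solution in the sense of Ivanov \cite{Iv}. It is classical that such solutions converge weakly, and that they converge in norm if the norm of the truth is known. Bakushinskii \cite{Bak} showed that regularization without a known noise level fails against worst-case perturbations, while i.i.d.\ measurements can overcome this obstacle if the operator is known \cite{HJP}. In our problem the noise level is known and the operator, which depends on $Q$, is not.

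\subsection{Theoretical Foundations}

Exact common bits are those of G\'acs and K\"orner \cite{GK}, and Witsenhausen \cite{Wit} studied approximate agreement from blocks of samples. Our single-sample condition is the analogue of strong ergodicity \cite{JS}. Lemma \ref{lem:id} and the balancing of bits in Lemma \ref{lem:pattern} adapt standard arguments from that subject.

For inverse problems with an unknown operator, \cite{CSS,GR} prove impossibility results for uniform or locally uniform inference. The closest work in method is by Sutherland \cite{Suth}, who, building on \cite{SP,Boe}, showed that conditional independence has no pointwise consistent test of pointwise asymptotic level. That paper uses oscillating densities, convergence of their product measures and Baire category. We use the same three tools, and our testing inequality has the form of its Theorem 3.1. Our oscillations are a purification in the spirit of \cite{DWW}. What we add is an imitation property that holds on open sets of systems and can therefore be iterated. Together with a matching algorithm, it yields the exact region of achievable risks. We know of no earlier result of this kind for the model \eqref{eq:model}.

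\section{Theoretical Framework}

\subsection{Learnable Power and Common Bits}

A \emph{tuple} $f=(f_1,\dots,f_K)$ consists of Borel functions $f_i:\R^{p_i}\to\R$, which we also regard as functions on $\cX$. We write
\[
\|f\|_{r,Q}=\Big(\sum_iw_i\,\E_Q|f_i|^r\Big)^{1/r},\qquad\text{so that}\qquad \Lambda=\|f\|_{2,Q}^2 .
\]
The notation $Q\sim P$ means that $Q$ and $P$ have the same null sets, and $\|Q-P\|_1$ is the $L^1$ distance between densities.

\begin{definition}[System Class]
Fix a law $P$ on $\cX$ whose $K$ marginals have no atoms, numbers $0\le a\le b<\infty$ with $b>0$, an exponent $s\in[2,\infty)$, and a finite constant $C\ge\sqrt{sb}$. The class $\cC$ consists of all systems \eqref{eq:model} with
\[
Q\sim P,\qquad \E_Q\bar f=0,\qquad \Lambda\in[a,b],\qquad \|f\|_{s,Q}\le C .
\]
\end{definition}

Thus the designer may know which combinations of covariates are possible, but not their density. For $s=2$ the last constraint is vacuous.

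\begin{definition}[Achievable Profile]
A combiner is a sequence of Borel functions $\hat\theta_N$ of $(X_t,Y_t)_{t=0}^N$. Its excess risk on a system is
\[
\limsup_{N\to\infty}\E(\hat\theta_N-\theta_0)^2-v^* .
\]
A continuous function $\phi:[a,b]\to[0,\infty)$ is an achievable profile if some combiner has excess risk at most $\phi(\Lambda)$ on every system in $\cC$.
\end{definition}

\begin{definition}[Common Bits]
Borel sets $A_i\subset\R^{p_i}$ disagree on the event that the bits $\one_{A_i}(X_i)$ are not all equal. The law $P$ has an exact common bit if some sets with $0<P(X_1\in A_1)<1$ disagree with probability zero. It has an approximate common bit if there are sets $A_i^n$ whose disagreement probability tends to zero while $P(X_1\in A_1^n)$ stays bounded away from $0$ and $1$.
\end{definition}

Both properties are shared by all $Q\sim P$. Each class $\cC$ falls into exactly one of three regimes.
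\begin{itemize}
\item \textbf{Regime I:} $P$ has an exact common bit.
\item \textbf{Regime II:} $P$ has no exact common bit, and either $s=2$ or $P$ has an approximate common bit.
\item \textbf{Regime III:} $s>2$ and $P$ has no approximate common bit.
\end{itemize}

\begin{lemma}[Identifiability]\label{lem:id}
Let $Q\sim P$. Let $g^n$ be tuples, bounded in $\|\cdot\|_{s,Q}$, such that $g_i^n-g_j^n\to0$ in $L^2(Q)$ for all $i,j$ and $\E_Qg_1^n\to c$. In Regimes II and III, each $g_i^n$ converges weakly in $L^2(Q)$ to the constant $c$. In Regime III it converges in norm.
\end{lemma}

\begin{proof}
\textbf{Step 1: Weak convergence.} A weak subsequential limit of $g_1^n$ is also the limit of every $g_i^n$. It therefore lies in each closed subspace $L^2(\sigma(X_i))$. If it were not constant, thresholding it would give an exact common bit. Its mean is $c$.

\textbf{Step 2: Norm convergence.} Let $d_n(y)$ be the $Q$-probability that the sets $\{g_i^n>y\}$ disagree. Then $\int d_n=\E_Q(\max_ig_i^n-\min_ig_i^n)\to0$, so every subsequence has a further one along which $d_n\to0$ almost everywhere. Since there is no approximate common bit,
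\[
m_n(y)=\min\{Q(g_1^n>y),\,Q(g_1^n\le y)\}\to0
\]
along it for almost every $y$. By Chebyshev's inequality, $m_n(y)\le\min(1,\mathrm{const}/y^2)$, and hence $\int m_n\to0$. This integral is the $L^1(Q)$ distance from $g_1^n$ to its median. Thus $g_1^n\to c$ in $L^1(Q)$, and the bound in $L^s(Q)$ with $s>2$ gives convergence in $L^2(Q)$.
\end{proof}

The data distribution determines $Q$ and the functions $f_i-f_j=\E[Y_i-Y_j\mid X]$. Applied to a constant sequence, the lemma shows that outside Regime I it determines $f$, and therefore $\Lambda$.

\subsection{Hidden Bias Patterns}

We first show that any event can be made known to all agents by a change of law that a given statistic barely notices.

\begin{lemma}[Purification]\label{lem:pure}
Let $Q\ll P$ be a law, $E\subset\cX$ a Borel set and $\epsilon>0$. Take finitely many bounded Borel functions $\Psi$, each defined on some power $\cX^n$. There are a law $Q'\ll Q$ and Borel sets $S_i\subset\R^{p_i}$ such that $\one_{S_i}(X_i)=\one_E(X)$ holds $Q'$-a.s.\ for all $i$, and
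\[
\|Q'-Q\|_1\le4KQ(E)+\epsilon,\qquad \Big|\int\Psi\,dQ'^{\,n}-\int\Psi\,dQ^n\Big|<\epsilon\quad\text{for each }\Psi .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Oscillating sets.} Fix an agent $i$ and put $\pi=Q(E\mid X_i)$. The marginal has no atoms, so some Borel function $U$ of $X_i$ is uniform on $[0,1]$ under $Q$. Let $U_m\in[0,1)$ be the fractional part of $mU$, and let $S^m=\{U_m<\pi\}$. For a constant $c\in[0,1]$, conditioning on $U$ and the Riemann--Lebesgue lemma for periodic functions give $\one\{U_m<c\}\to c$ weak-$*$ in $L^\infty(Q)$. Approximating $\pi$ from above and below by simple functions gives $\one_{S^m}\to\pi$ weak-$*$.

\textbf{Step 2: The new density.} With the convention $0/0=0$, put
\[
\rho_m=\one_{S^m}\frac{\one_E}{\pi}+(1-\one_{S^m})\frac{\one_{E^c}}{1-\pi}\ \le\ \rho_*=\frac{\one_E}{\pi}+\frac{\one_{E^c}}{1-\pi},\qquad \E_Q\rho_*\le2 .
\]
We have $\pi>0$ on $S^m$ and $\pi<1$ off it, so $\E_Q[\rho_m\mid X_i]=1$. Thus $\rho_mQ$ is a law, and under it $S^m$ and $E$ coincide. Since $\rho_m\ge1$ outside $S^m\cup E$,
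\[
\|\rho_mQ-Q\|_1\le2Q(S^m)+2Q(E)\to4Q(E).
\]

\textbf{Step 3: Product measures.} Step 1 gives $\int_A\rho_m\,dQ\to Q(A)$ for every Borel $A$. Hence $(\rho_mQ)^n\to Q^n$ on rectangles. All these measures are dominated by the finite measure $(\rho_*Q)^n$, in whose $L^1$ space the indicators of rectangles span a dense subspace. So $\int\Psi\,d(\rho_mQ)^n\to\int\Psi\,dQ^n$.

\textbf{Step 4: All agents.} Apply this construction to $i=1,\dots,K$ in turn, with $m$ large each time and with $\one_E$ added to the list of functions. Each new law is absolutely continuous with respect to the previous one, so the almost sure identities already obtained persist.
\end{proof}

\begin{lemma}[Nearly Common Patterns]\label{lem:pattern}
Assume Regime II and let $Q\sim P$. There are laws $Q_n\sim P$, constants $H_n\ge1$ and tuples $h^n$ with $|h_i^n|\le H_n$ that have the following properties. Here $E_n$ is the event that the $h_i^n(X_i)$ are not all equal.
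\begin{enumerate}
\item[(a)] $\|Q_n-Q\|_1\to0$ and $H_n^sQ_n(E_n)\to0$.
\item[(b)] $\E_{Q_n}(h_i^n)^2\to1$, and $\E_{Q_n}[h_i^n\xi]\to0$ for every bounded Borel $\xi$ on $\cX$.
\item[(c)] $\limsup_n\|f+\kappa h^n\|_{s,Q_n}^2\le\|f\|_{s,Q}^2+(s-1)\kappa^2$ for every bounded tuple $f$ and $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The case $s=2$.} Apply Lemma \ref{lem:pure} to an event $A$ with $Q(A)=1/n$, so that $\mu=Q'(A)\in[1/(2n),2/n]$ and $\|Q'-Q\|_1\le5K/n$. Set
\[
Q_n=(1-n^{-2})Q'+n^{-2}Q,\qquad h_i^n=\mu^{-1/2}\one_{S_i},\qquad H_n=\mu^{-1/2}.
\]
Then $Q_n(E_n)\le n^{-2}$ and $H_n^2\le2n$, which gives (a). Also $\E_{Q_n}(h_i^n)^2=1+O(1/n)$ and $\E_{Q_n}|h_i^n|=O(n^{-1/2})$, which gives (b). Expanding the square gives (c).

\textbf{Step 2: A fair approximate bit.} Let $s>2$. Let $\Pi$ be the set of limits of $Q(X_1\in A_1^n)$ along sequences of sets whose disagreement probability tends to zero. It is closed, invariant under $p\mapsto1-p$, and contains some $p\in(0,1)$. It is also closed under products. Indeed, if $A^n$ and $B^m$ have limits $p$ and $p'$, Lemma \ref{lem:id} gives $Q(X_1\in A_1^n\cap B_1^m)\to p'Q(X_1\in A_1^n)$ as $m\to\infty$, and we take a diagonal sequence of intersections. So $\Pi$ contains all numbers $(1-p^k)^l$. These are dense in $[0,1]$, and hence $1/2\in\Pi$.

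\textbf{Step 3: The case $s>2$.} Take sets with limit $1/2$, and put $Q_n=Q$, $h_i^n=2\cdot\one_{A_i^n}-1$ and $H_n=1$. Then (a) is clear and (b) follows from Lemma \ref{lem:id}. For $h=\pm1$, the two-point inequality of Bonami \cite{Bon},
\[
\tfrac12\big(|x+\kappa|^s+|x-\kappa|^s\big)\le\big(x^2+(s-1)\kappa^2\big)^{s/2},
\]
gives $|x+\kappa h|^s\le(x^2+(s-1)\kappa^2)^{s/2}+\frac h2(|x+\kappa|^s-|x-\kappa|^s)$. Substitute $x=f_i$ and $h=h_i^n$. The mean of the last term tends to zero by (b), and Minkowski's inequality in $L^{s/2}$ gives (c).
\end{proof}

We next describe the systems used in the lower bounds. Let $\cZ$ be the set of pairs $z=(Q,f)$ with $Q\sim P$ and $\|f\|_{s,Q}<\infty$, modulo null sets. Write $f_i^\circ=f_i-\E_Q\bar f$ and $\Lambda(z)=\|f^\circ\|_{2,Q}^2$. For a scalar function write $\psi^\circ=\psi-\E_Q\psi$.

Fix $M>0$. We attach to $z$ the system with covariate law $Q$, biases $f^\circ$ and parameter $\theta_t=Z_t-\bar f^\circ(X_t)$, where the $Z_t\sim\mathcal N(0,M)$ are independent of everything else. Its readings are
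\begin{equation}\label{eq:channel}
Y_{i,t}=Z_t+(f_i-\bar f)(X_t)+e_{i,t}.
\end{equation}
Here $\bar Y_t=Z_t+\bar e_t$. The Gaussian variables $e_{i,t}-\bar e_t$ are independent of $(Z_t,\bar e_t)$, because $w_iv_i=v^*=\mathrm{Var}(\bar e_t)$. Given all the data, $Z_0$ therefore has mean $c_M\bar Y_0$ and variance $c_Mv^*$, where $c_M=M/(M+v^*)$. Every combiner consequently satisfies
\begin{equation}\label{eq:reduce}
\E_z(\hat\theta_N-\theta_0)^2=c_Mv^*+\E_z\big(G_N-\bar f^\circ(X_0)\big)^2,\qquad G_N=c_M\bar Y_0-\hat\theta_N .
\end{equation}
A \emph{statistic} is a real Borel function of rounds $0,\dots,N$ for some $N$. For a statistic $G$ and a bounded Borel function $\xi$ on $\cX$, define
\[
r(G,z,\xi)=\Big(\E_z\big[G-(\bar f-\xi)^\circ(X_0)\big]^2\Big)^{1/2}\in[0,\infty].
\]
We give $\cZ$ the topology induced by $z\mapsto(q,q^{1/s}f_1,\dots,q^{1/s}f_K)\in L^1(P)\times L^s(P)^K$, where $q=dQ/dP$.

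\begin{lemma}[The Space of Systems]\label{lem:top}
The following hold.
\begin{enumerate}
\item[(a)] The quantities $\Lambda(z)$ and $\|f^\circ\|_{s,Q}$ are continuous in $z$, and so is $\|f-g\|_{s,Q}$ for a fixed bounded tuple $g$. The quantities $r(G,z,\xi)$ and $\E_zT$, for a statistic $T\ge0$, are lower semicontinuous.
\item[(b)] Points with bounded $f$ are dense. At such a point, a neighborhood base is given by
\[
B(Q,f,\rho)=\{(Q',f'):\|Q'-Q\|_1<\rho,\ \|f'-f\|_{s,Q'}<\rho\},\qquad\rho>0 .
\]
\item[(c)] If lower semicontinuous functions $R_N$ satisfy $\limsup_NR_N(z)<c$ on a nonempty open set, then there are a nonempty open subset and an integer $m$ such that $R_N\le c$ on that subset for all $N\ge m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every convergent sequence has a subsequence along which $q$ and $f$ converge $P$-a.e. The functions $q(1+\sum_i|f_i|^s)$ converge in $L^1(P)$. Generalized dominated convergence gives the continuity of $\E_Q\bar f$ and then of the stated norms. By \eqref{eq:channel}, a round has density $q(x)\varphi(y-(f_i(x_i)-\bar f(x))_i)$ with respect to $P\otimes\mathrm{Lebesgue}$, for a fixed Gaussian density $\varphi$. Fatou's lemma gives semicontinuity.

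(b) Truncation gives density. The sets $B$ are open by (a). They shrink to $(Q,f)$ because $|x^{1/s}-y^{1/s}|^s\le|x-y|$ implies
\[
\|q'^{1/s}f_i'-q^{1/s}f_i\|_{L^s(P)}\le w_i^{-1/s}\rho+\rho^{1/s}\sup|f_i| .
\]

(c) The map $q\mapsto P(q=0)=\inf_k\int(1-kq)_+\,dP$ is upper semicontinuous. So the positive densities form a $G_\delta$ subset $\mathcal D$ of the closed set of all densities. The image of $\cZ$ is closed in $\mathcal D\times L^s(P)^K$, since an a.e.\ limit of functions of $X_i$ is a function of $X_i$. Thus $\cZ$ is completely metrizable. The closed sets $\{z:R_N(z)\le c\text{ for all }N\ge m\}$ cover the given open set, and Baire's theorem applies.
\end{proof}

The next lemma is the core of the lower bounds. A guarantee that holds on an open set of systems carries over to an open set of systems with a larger bias, but with the added pattern missing from the target.

\begin{lemma}[Imitation]\label{lem:imit}
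Assume Regime II. Let $\cV$ be a neighborhood of a point $z_0=(Q,f)$ with $f$ bounded, and let $\kappa>0$. In the notation of Lemma \ref{lem:pattern}, put
\[
z_n=(Q_n,f+\kappa h^n),\qquad \chi^n=\kappa h_1^n\one_{E_n^c}.
\]
For every large $n$, the point $z_n$ has an open neighborhood $\cW_n$ such that
\[
r(G,z,\xi+\chi^n)\le\sup_{z'\in\cV}r(G,z',\xi),\qquad \E_zT\le\sup_{z'\in\cV}\E_{z'}T
\]
for all $z\in\cW_n$, all bounded Borel $\xi$, and all statistics $G$ and $T\ge0$, whatever their sample size.
\end{lemma}

\begin{proof}
\textbf{Step 1: The neighborhood.} Choose $\rho$ with $B(Q,f,3\rho)\subset\cV$. Dropping the index $n$, let $\cW$ be the open set of pairs $z=(\tilde Q,g)$ for which the four numbers
\[
\|\tilde Q-Q\|_1,\qquad 4K\tilde Q(E),\qquad \kappa H\tilde Q(E)^{1/s},\qquad \|g-f-\kappa h\|_{s,\tilde Q}
\]
are less than $\rho$. It contains $z_n$ for large $n$, by Lemma \ref{lem:pattern}(a). By lower semicontinuity and density, it suffices to treat $z\in\cW$ with $g$ bounded.

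\textbf{Step 2: The imitating system.} Put $\psi=\bar g-\xi-\chi$ and $c=\E_{\tilde Q}\psi$. Using \eqref{eq:channel}, define
\[
\Psi(x_0,\dots,x_N)=\E_z\big[(G-\psi(X_0)+c)^2\mid X_0=x_0,\dots,X_N=x_N\big],
\]
so that $r(G,z,\xi+\chi)^2=\int\Psi\,d\tilde Q^{N+1}$. Fix $\ell<\infty$ and a small $\epsilon>0$. Apply Lemma \ref{lem:pure} to $\tilde Q$ and $E$, with the functions $\min(\Psi,\ell)$, $\psi$, $\one_E$ and $|g_i-f_i-\kappa h_i|^s$. With the resulting $Q'$ and $S_i$, let $z'=(Q'',f')$, where
\[
Q''=(1-\epsilon)Q'+\epsilon\tilde Q\sim P,\qquad f_i'=g_i-\kappa h_i\one_{S_i^c}.
\]

\textbf{Step 3: It lies in $\cV$.} We have $\|Q''-Q\|_1<2\rho+\epsilon$. Moreover
\[
f_i'-f_i=(g_i-f_i-\kappa h_i)+\kappa h_i\one_{S_i},\qquad Q''(X_i\in S_i)\le\tilde Q(E)+2\epsilon .
\]
For small $\epsilon$, each of the two tuples on the right has $\|\cdot\|_{s,Q''}$ norm less than $\rho$. Hence $z'\in\cV$.

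\textbf{Step 4: It produces the same readings.} On $E^c$ all the $h_i$ agree. Therefore, $Q'$-a.s., $f_i'=g_i-\chi$ for every $i$. It follows that, $Q'$-a.s.,
\[
f_i'-\bar f'=g_i-\bar g,\qquad \bar f'-\xi=\psi .
\]
By \eqref{eq:channel}, the conditional laws of the readings under $z'$ and $z$ agree for $Q'$-almost all covariates. The function $\bar f'-\xi$ is bounded uniformly in $\epsilon$, so $c'=\E_{Q''}(\bar f'-\xi)$ satisfies $|c'-c|=O(\epsilon)$. Minkowski's inequality and $Q''\ge(1-\epsilon)Q'$ now give
\begin{align*}
\big(r(G,z',\xi)+|c'-c|\big)^2&\ge(1-\epsilon)^{N+1}\int\Psi\,dQ'^{\,N+1}\\
&\ge(1-\epsilon)^{N+1}\Big(\int\min(\Psi,\ell)\,d\tilde Q^{N+1}-\epsilon\Big).
\end{align*}
Let $\epsilon\to0$ and then $\ell\to\infty$. The inequality for $T$ follows in the same way with $\Psi=\E_z[T\mid X_0,\dots,X_N]$.
\end{proof}

We record how $z_n$ compares with $z_0$. Call $z$ \emph{admissible} if $\Lambda(z)\in(a,b)$ and $\|f^\circ\|_{s,Q}^2<s\Lambda(z)$. Admissible points form an open set, and their systems belong to $\cC$ because $C^2\ge sb$. Every value $u\in(a,b)$ is the power of an admissible point: take $Q=P$ and let each $f_i$ equal $\pm\sqrt u$ with equal probabilities.

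By Lemma \ref{lem:pattern}(a,b), the centered biases of $z_n$ differ from $f^\circ+\kappa h^n$ by a constant that tends to zero. Parts (b) and (c) of that lemma then show that
\begin{equation}\label{eq:grow}
\Lambda(z_n)\to\Lambda(z_0)+\kappa^2,
\end{equation}
and that $z_n$ is admissible for large $n$ whenever $z_0$ is admissible and this limit is less than $b$.

\subsection{Performance Bounds}

\begin{theorem}[Achievable Profiles]\label{thm:main}
Let $\phi:[a,b]\to[0,\infty)$ be continuous.
\begin{enumerate}
\item[(I)] In Regime I, $\phi$ is achievable if and only if $\phi(u)\ge u$ for all $u$.
\item[(II)] In Regime II, $\phi$ is achievable if and only if there is a Borel $\gamma:[a,b]\to[0,1]$ such that
\[
\phi(u)\ge\phi_\gamma(u)=\|\gamma-\one_{[a,u]}\|_{L^2[a,b]}^2\qquad\text{for all }u\in[a,b].
\]
\item[(III)] In Regime III, $\phi\equiv0$ is achievable.
\end{enumerate}
\end{theorem}

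\begin{proof}
Part (III) and sufficiency in (II) are proved in Theorem \ref{thm:alg} below.

\textbf{Step 1: Regime I.} The combiner $\bar Y_0$ has excess risk $\E_Q\bar f^2\le\Lambda$. Conversely, reweight $P$ to a law $Q\sim P$ under which the exact common bit is fair. The two tuples $f_i=\pm\sqrt u\,(2\cdot\one_{A_i}-1)$ have power $u$. By \eqref{eq:channel} they give the same data distribution. By \eqref{eq:reduce} the average of their mean squared errors is at least $c_Mv^*+u$. Letting $M\to\infty$ gives $\phi(u)\ge u$.

\textbf{Step 2: Setup for Regime II.} We may assume $a<b$. Let a combiner achieve $\phi$. Fix $a<u_0<\dots<u_k<b$, put $\delta_l=u_l-u_{l-1}$, and let $0<\epsilon<\min_l\delta_l$. Choose $M$ with $(1-c_M)v^*<\epsilon$. Let $\cU_j$ be the nonempty open set of admissible points with
\[
|\Lambda(z)-u_j|<\epsilon,\qquad \phi(\Lambda(z))<\phi(u_j)+\epsilon .
\]
By \eqref{eq:reduce},
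\begin{equation}\label{eq:limsup}
\limsup_Nr(G_N,z,0)^2<\phi(u_j)+2\epsilon\qquad\text{for all }z\in\cU_j .
\end{equation}

\textbf{Step 3: A chain of imitations.} For $j=0,\dots,k$ we construct a nonempty open set $\cV_j\subset\cU_j$, an integer $m_j$ and bounded functions $\chi_1,\dots,\chi_j$ such that, for all $z=(Q,f)\in\cV_j$ and $N\ge m_j$,
\begin{align}
r(G_N,z,\chi_{l+1}+\dots+\chi_j)^2&\le\phi(u_l)+2\epsilon &&(0\le l\le j),\label{eq:A}\\
\big|\mathrm{Cov}_Q(\chi_l,\chi_{l'})-\delta_l\one\{l=l'\}\big|&<\epsilon &&(1\le l,l'\le j).\label{eq:B}
\end{align}
An empty sum is zero. For $j=0$, use \eqref{eq:limsup} and Lemma \ref{lem:top}(c).

Given stage $j<k$, pick $z_0\in\cV_j$ with bounded biases. Apply Lemma \ref{lem:imit} with $\cV=\cV_j$ and $\kappa^2=u_{j+1}-\Lambda(z_0)>0$. Note that $|\kappa^2-\delta_{j+1}|<\epsilon$. By \eqref{eq:grow}, $z_n\in\cU_{j+1}$ for large $n$. Lemma \ref{lem:pattern}(a) gives $\E_{Q_n}(\chi^n-\kappa h_1^n)^2\to0$, and so Lemma \ref{lem:pattern}(b) gives
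\[
\mathrm{Var}_{Q_n}(\chi^n)\to\kappa^2,\qquad \mathrm{Cov}_{Q_n}(\chi^n,\chi_l)\to0\quad(l\le j).
\]
The covariances among $\chi_1,\dots,\chi_j$ converge to their values at $z_0$. Fix a large $n$ and set $\chi_{j+1}=\chi^n$.

The points of $\cW_n\cap\cU_{j+1}$ that satisfy \eqref{eq:B} at stage $j+1$ form an open set containing $z_n$. On this set, Lemma \ref{lem:imit} gives \eqref{eq:A} at stage $j+1$ for all $l\le j$ and $N\ge m_j$. By \eqref{eq:limsup} and Lemma \ref{lem:top}(c), the remaining case $l=j+1$ holds on a nonempty open subset $\cV_{j+1}$ for all $N$ beyond some $m_{j+1}\ge m_j$.

\textbf{Step 4: A finite piece of the spiral.} Fix $z\in\cV_k$ and $N=m_k$. In the $L^2$ space of the data under $z$, put
\[
x=G_N-(\bar f-\chi_1-\dots-\chi_k)^\circ(X_0),\qquad y_l=\chi_l^\circ(X_0).
\]
Then \eqref{eq:A} reads $\|x-y_1-\dots-y_j\|^2\le\phi(u_j)+2\epsilon$ for $0\le j\le k$. The Gram matrices of $(x,y_1,\dots,y_k)$ stay bounded as $\epsilon\to0$. By \eqref{eq:B}, a subsequential limit is the Gram matrix of vectors for which the $y_l$ are orthogonal, $\|y_l\|^2=\delta_l$, and $\|x-y_1-\dots-y_j\|^2\le\phi(u_j)$.

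Replace $x$ by its projection $\sum_l\gamma_ly_l$ on the span of the $y_l$, and clip each $\gamma_l$ to $[0,1]$. Neither operation increases these distances. Let $\gamma$ equal $1$ on $[a,u_0]$, $\gamma_l$ on $(u_{l-1},u_l]$, and $0$ on $(u_k,b]$. Then
\[
\phi_\gamma(u_j)=\sum_l\delta_l\big(\gamma_l-\one\{l\le j\}\big)^2\le\phi(u_j),\qquad 0\le j\le k .
\]

\textbf{Step 5: Compactness.} For $u\in(a,b)$, the set $\{\gamma:0\le\gamma\le1,\ \phi_\gamma(u)\le\phi(u)\}$ is closed, convex and bounded in $L^2[a,b]$, hence weakly compact. By Step 4 any finitely many of these sets intersect, so all of them do. The inequality extends to $u=a$ and $u=b$ by continuity.
\end{proof}

The converse in Regime II is local. It remains true if $\cC$ is restricted to $\|Q-P\|_1<\rho$ for any fixed $\rho>0$, since this open condition can be added to the definition of $\cU_j$.

\begin{corollary}[The Price of Unknown Learnability]\label{cor:price}
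In Regime II:
\begin{enumerate}
\item[(a)] The minimax excess risk over $\cC$ is $(b-a)/4$. In particular, it is zero if $\Lambda$ is known.
\item[(b)] The least $c$ for which the profile $\phi(u)=cu$ is achievable is $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$.
\item[(c)] A profile that vanishes at $u_*$ is achievable if and only if $\phi(u)\ge|u-u_*|$ for all $u$.
\end{enumerate}
\end{corollary}

\begin{proof}
The triangle inequality gives $\sqrt{\phi_\gamma(a)}+\sqrt{\phi_\gamma(b)}\ge\sqrt{b-a}$, which implies the lower bounds in (a) and (b). They are attained by $\gamma\equiv1/2$ and $\gamma\equiv(1-c)/2$ respectively. In (c), $\phi_\gamma(u_*)=0$ forces $\gamma=\one_{[a,u_*]}$, whose profile is $|u-u_*|$.
\end{proof}

\begin{theorem}[Learnability Cannot Be Learned]\label{thm:test}
Assume Regime I or II, and $a<b$. Let $I_0$ and $I_1$ be disjoint nonempty open subintervals of $(a,b)$, with $I_0$ to the left of $I_1$. Every sequence of tests $T_N$ with values in $[0,1]$ satisfies
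\begin{equation}\label{eq:test}
\sup_{\cC:\,\Lambda\in I_0}\ \limsup_N\E T_N\ \ge\ \inf_{\cC:\,\Lambda\in I_1}\ \limsup_N\E T_N .
\end{equation}
Every sequence of estimators satisfies $\sup_{\cC}\limsup_N\E|\hat\Lambda_N-\Lambda|\ge(b-a)/2$, which is the error of the constant guess $(a+b)/2$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Tests.} In Regime I, the systems in Step 1 of the proof of Theorem \ref{thm:main} have the same data distribution for all $u$, and \eqref{eq:test} follows. In Regime II, let $\alpha$ exceed the left side. By Lemma \ref{lem:top}(c), there is a nonempty open set $\cV$ of admissible points with $\Lambda\in I_0$ on which $\E_zT_N\le\alpha$ for all $N\ge m$. Apply Lemma \ref{lem:imit} at a point $z_0\in\cV$ with bounded biases, choosing $\kappa$ so that $\Lambda(z_0)+\kappa^2\in I_1$. For large $n$, the point $z_n$ is admissible, has $\Lambda(z_n)\in I_1$, and satisfies $\E_{z_n}T_N\le\alpha$ for all $N\ge m$.

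\textbf{Step 2: Estimators.} Let $D$ be the worst limiting error. Clip $\hat\Lambda_N$ to $[a,b]$ and put $T_N=(\hat\Lambda_N-a)/(b-a)$. With $I_0=(a,a+\epsilon)$ and $I_1=(b-\epsilon,b)$, inequality \eqref{eq:test} gives $D+\epsilon\ge b-a-D-\epsilon$.
\end{proof}

In this proof the power of every individual agent rises by $\kappa^2+o(1)$. So if $a=0$ and the $\tau_i>0$ are known, the two hypotheses may be taken to be ``every $\lambda_i$ is below $\epsilon$'' and ``every $\lambda_i$ is above $b/(b+\tau_i^2)-\epsilon$''. For large $b$, ratios near $0$ cannot be consistently told from ratios near $1$.

\section{Algorithm}

\subsection{Hedged Bias Learning}

A constrained least squares fit recovers the true bias together with a spurious, nearly common pattern that moves to ever finer scales. If we order the components of the fit from coarse to fine, the genuine ones therefore come first, and they end when the accumulated power reaches $\Lambda$. Since $\Lambda$ is unknown, we multiply the component found at accumulated power $u$ by $\gamma(u)$.

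\textbf{Inputs:} Rounds $1,\dots,N$, the weights $w_i$, the constants $a,b,s,C$, and a Borel function $\gamma:[a,b]\to[0,1]$, extended by $\gamma=1$ on $[0,a)$.

\textbf{Outputs:} A correction $\tilde F:\cX\to\R$ and the estimate $\hat\theta_N=\bar Y_0-\tilde F(X_0)$.

\textbf{Initialization:} For each agent fix nested finite Borel partitions $\cA_{i,0},\cA_{i,1},\dots$ of $\R^{p_i}$ that start from the trivial partition and generate the Borel sets. Let $\cA_l$ be the product partition of $\cX$. Let $m$ be the largest integer with $m\le\log N$ and $|\cA_m|\le\sqrt N$, and let $L=1+\log N$. Write $\hat Q$ and $\hE$ for the empirical law and mean over rounds $1,\dots,N$, and put $D_i=Y_i-\bar Y$.

\textit{Step 1: Fit the disagreements.} Let $\hat f$ minimize
\[
\hat J(g)=\sum_iw_i\,\hE\big(D_i-(g_i-\bar g)\big)^2+(\hE\bar g)^2
\]
over tuples such that $g_i$ is constant on the cells of $\cA_{i,m}$, $|g_i|\le L$, $\|g\|_{2,\hat Q}^2\le b$ and $\|g\|_{s,\hat Q}\le C$.

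\textit{Step 2: Order by scale.} Put $F=\sum_iw_i\hat f_i$. For $0\le l\le m$ let $F_l=\hE[F\mid\cA_l]$, set to zero on empty cells, and let
\[
\hat u_l=\sum_iw_i\,\hE(\hat f_i-F)^2+\hE F_l^2 .
\]
Then $0\le\hat u_0\le\dots\le\hat u_m=\|\hat f\|_{2,\hat Q}^2\le b$.

\textit{Step 3: Shrink.} Let $\gamma_l$ be the mean of $\gamma$ on $[\hat u_{l-1},\hat u_l]$, or zero if this interval is a point. Return
\[
\tilde F=F_0+\sum_{l=1}^m\gamma_l(F_l-F_{l-1}).
\]

\subsection{Implementation Details}

Step 1 is a finite-dimensional convex program. Among its minimizers we take the one whose vector of cell values has least Euclidean norm, which is a measurable choice. The remaining steps require only cell averages. The algorithm does not use $P$, and its error does not depend on the values $\theta_t$. The correction $\tilde F$ is a function of all the covariates and is applied where the readings are combined.

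\subsection{Convergence Analysis}

\begin{theorem}[Convergence of Hedged Bias Learning]\label{thm:alg}
In Regimes II and III, the algorithm has excess risk at most $\phi_\gamma(\Lambda)$ on every system in $\cC$. In Regime III, the choice $\gamma\equiv1$ has excess risk zero, and $\hE\hat f_i^2\to\E_Qf_i^2$ in probability for every $i$.
\end{theorem}

\begin{proof}
Write $\|\cdot\|$ for the norm of $L^2(Q)$. The error is $\bar e_0+(\bar f-\tilde F)(X_0)$, so the mean squared error is $v^*+\E\|\tilde F-\bar f\|^2$.

\textbf{Step 1: Empirical and true means.} Put
\[
\zeta_N=\sum_{A\in\cA_m}\Big(|\hat Q(A)-Q(A)|+\sum_i\big|\hE[D_i\one_A]-\E[D_i\one_A]\big|\Big).
\]
The $D_i$ have finite variance, so the Cauchy--Schwarz inequality gives $\E\zeta_N=O(\sqrt{|\cA_m|/N})=O(N^{-1/4})$. Every subsequence thus has a further one along which $N^{1/8}\zeta_N\to0$ almost surely. Steps 2--5 concern a fixed outcome along such a subsequence. Empirical and true means then differ by $o(1)$, uniformly over $\cA_m$-measurable functions bounded by a fixed polynomial in $L$, and over their products with the $D_i$. Note that $|F_l|\le L$ and $|\tilde F|\le2L^2$.

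\textbf{Step 2: Weak convergence of the fit.} Let
\[
J(g)=\sum_iw_i\|(g_i-\bar g)-(f_i-\bar f)\|^2+(\E_Q\bar g)^2 .
\]
Since $\E[D_i\mid X]=f_i-\bar f$, we have $\hat J(g)=J(g)+c_N+o(1)$ uniformly over feasible $g$, where $c_N$ does not depend on $g$. The functions $\E_Q[f_i\mid\cA_{i,m}]$, clipped to $[-L,L]$, converge to $f_i$ in $L^s(Q)$. After multiplication by a factor that is at most $1$ and tends to $1$, they form a feasible tuple. Hence $J(\hat f)\to0$. Also $\|\hat f\|_{s,Q}\le C+o(1)$. Lemma \ref{lem:id}, applied to $\hat f-f$, shows that $\hat f_i\to f_i$ weakly in $L^2(Q)$.

\textbf{Step 3: Coarse scales are correct.} Fix $l$ and put $\bar f_{(l)}=\E_Q[\bar f\mid\cA_l]$. By weak convergence, $F_l\to\bar f_{(l)}$ on each of the finitely many cells of positive probability. Together with $J(\hat f)\to0$, this gives
\[
\hat u_l\to\Lambda_l=\sum_iw_i\|f_i-\bar f\|^2+\|\bar f_{(l)}\|^2=\Lambda-\|\bar f-\bar f_{(l)}\|^2 .
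\]

\textbf{Step 4: The effect of shrinkage.} The increments $F_j-F_{j-1}$ are orthogonal in $L^2(\hat Q)$, with squared norms $\hat u_j-\hat u_{j-1}$. Jensen's inequality gives
\[
\hE(\tilde F-F_l)^2=\sum_{j=1}^m(\hat u_j-\hat u_{j-1})\big(\gamma_j-\one\{j\le l\}\big)^2\le\Phi(\hat u_l),\qquad \Phi(u)=\int_0^b(\gamma-\one_{[0,u]})^2 .
\]
The function $\Phi$ is continuous and equals $\phi_\gamma$ on $[a,b]$. Therefore
\[
\limsup_N\|\tilde F-\bar f\|\le\Phi(\Lambda_l)^{1/2}+\|\bar f-\bar f_{(l)}\| .
\]
By martingale convergence, the right side tends to $\phi_\gamma(\Lambda)^{1/2}$ as $l\to\infty$.

\textbf{Step 5: Regime III.} Here Lemma \ref{lem:id} gives $\|\hat f_i-f_i\|\to0$, and so $\hE\hat f_i^2\to\E_Qf_i^2$. If $\gamma\equiv1$, then $\hE(\tilde F-F)^2=0$, and so $\|\tilde F-\bar f\|\to0$.

\textbf{Step 6: Expectations.} For every outcome, $\|\tilde F\|^2\le\hE\tilde F^2+4L^4\zeta_N\le b+4L^4\zeta_N$. Since $L^4\E\zeta_N\to0$, the variables $\|\tilde F-\bar f\|^2$ are uniformly integrable. The almost sure bounds therefore pass to expectations. The initial subsequence was arbitrary, so all the claims follow.
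\end{proof}

\section{Worked Examples}

\subsection{Three Covariate Structures}

\textbf{A shared clock.} Suppose all agents have a nonconstant covariate in common, as they have $t/T$ in the experiment of \cite{AA}. This is Regime I. Without further knowledge of $\theta$ or of the biases, no combiner has a better profile than the uncorrected weighted average.

\textbf{A positive joint density.} Suppose the covariates have an everywhere positive density, for example because each agent sees a shared environment through its own nondegenerate Gaussian noise. Then $P$ can be taken to be a product law. Independent bits agree with probability near one only if they are nearly constant, so there is no approximate common bit. With second moments alone this is Regime II, and the penalty $(b-a)/4$ applies arbitrarily close to independence. A bound on any higher moment gives Regime III.

\textbf{A jittered phase.} The covariates in \cite{AA} include the sine and cosine of a phase that is shifted by $0.1$ from one agent to the next. Let this shift be random. Take $K=2$, let $X_1$ be uniform on the circle $\mathbb T=\R/2\pi\mathbb Z$, embedded in the plane, and let $X_2=X_1+0.1\,\omega$ for an independent fair bit $\omega$. An exact common bit would be a nontrivial set invariant under an irrational rotation, so there is none. The sets $\{x:\cos kx>0\}$, with $0.1k$ approaching multiples of $2\pi$, form an approximate common bit. This is Regime II for every $s$, and here the penalty does not depend on unbounded or discontinuous biases.

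\begin{proposition}[Continuous Biases]\label{prop:cont}
For the jittered phase, Theorem \ref{thm:main}(II) and Theorem \ref{thm:test} remain true when $\cC$ is restricted to biases that are continuous on $\mathbb T$.
\end{proposition}

\begin{proof}
Only the lower bounds need proof.

\textbf{Step 1: The space.} Replace $\cZ$ by $\{Q:Q\sim P\}\times C(\mathbb T)^2$, with the $L^1$ and uniform topologies. This space is completely metrizable and maps continuously into $\cZ$. So Lemma \ref{lem:top} holds for it, with the uniform norm in the definition of $B(Q,f,\rho)$.

\textbf{Step 2: The patterns.} Choose integers $k_n\to\infty$ with $0.1k_n$ within $n^{-2}$ of $2\pi\mathbb Z$. Let $h_1^n=h_2^n=h^n$ be $n\cos k_nx$ clipped to $[-1,1]$. Then $d_n(x)=h^n(x)-h^n(x+0.1)$ satisfies $|d_n|\le1/n$. Outside an event of vanishing probability, $h^n(X_1)$ and $h^n(X_2)$ both equal the sign of $\cos k_nX_1$, which tends to zero weak-$*$. Thus (a) and (b) of Lemma \ref{lem:pattern} hold with $Q_n=Q$, and (c) follows as in Step 3 of its proof. Multiples of $h^n$, with $n$ large, give admissible points of every power in $(a,b)$.

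\textbf{Step 3: Imitation.} In the proof of Lemma \ref{lem:imit}, use the uniform norm in the last condition defining $\cW$, and take
\[
\chi=\kappa h(X_2),\qquad f_1'=g_1-\kappa h+\kappa d_n\one_{S_1},\qquad f_2'=g_2-\kappa h .
\]
On $E$ we have $X_2=X_1+0.1$. So again $f_i'=g_i-\chi$ holds $Q'$-a.s., and Step 4 of that proof is unchanged. The tuple $f'$ is uniformly within $\rho+\kappa/n$ of $f$. Approximating $\one_{S_1}$ almost everywhere by continuous functions with values in $[0,1]$ shows that, for large $n$, the point $z'$ is a limit in $\cZ$ of points of $\cV$. By lower semicontinuity, $r(G,z',\xi)$ and $\E_{z'}T$ are at most their suprema over $\cV$, which is all that the proof requires. Finally $\E_Q(\chi^n-\kappa h_1^n)^2\to0$ still holds, so the proofs of both theorems apply as written.
\end{proof}

\subsection{Theoretical Predictions}

The four agents of \cite[Section 5.3]{AA} have $v^*\approx0.0246$ and $\Lambda\approx0.120$. The table evaluates Corollary \ref{cor:price} for several ranges containing this value. Its entries are exact worst-case guarantees in Regime II, not simulation results. The last two columns use different choices of $\gamma$.

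\begin{center}
\begin{tabular}{ccc}
\toprule
Known range of $\Lambda$ & Minimax excess risk & Guaranteed fraction of $\Lambda$ removed\\
\midrule
Exact value & $0$ & $100\%$\\
$[0.10,\,0.15]$ & $0.0125$ & $90\%$\\
$[0.06,\,0.24]$ & $0.0450$ & $67\%$\\
$[0,\,0.24]$ & $0.0600$ & $0\%$\\
\bottomrule
\end{tabular}
\end{center}

An uncertainty of a factor of two in each direction thus costs almost twice the oracle's entire error.

\section{Discussion}

\subsection{Practical Implications}

In Regime II, information about the learnability ratios has to come from outside the readings, for example from a laboratory characterization of the agents. Such information is valuable even if it says nothing about the shape of the biases, since an exact value of $\Lambda$ is as good in the limit as knowledge of all the $f_i$. Without a positive lower bound on $\Lambda$, no algorithm can promise to remove any fixed percentage of it. In Regime III, by contrast, Theorem \ref{thm:alg} estimates each $\E_Qf_i^2$ consistently. If the $\tau_i>0$ are known, the decision rule of \cite{AA} can then be evaluated from the data.

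Exact knowledge of $Q$ also removes the penalty, by a classical series argument. For bounded $\psi$, each functional $f\mapsto\E_Q[(f_i-\bar f)\psi]$ is estimated by $\hE[D_i\psi]$ with a known $O(1/N)$ bound on the variance. Outside Regime I these functionals separate the tuples with $\E_Q\bar f=0$, so finite combinations of them give the coordinates of $f$ in an orthonormal basis. Estimating a slowly growing number of coordinates is then consistent. The remark after Theorem \ref{thm:main} shows that knowing $Q$ only to within a positive total variation distance brings no improvement at all.

\subsection{Limitations and Extensions}

\begin{enumerate}
\item \textbf{Worst-case systems.} The lower bounds use densities with fine-scale structure, and they concern a limit superior, so the bad sample sizes may be sparse. They do not apply to a known, identifiable, finite-dimensional bias model.
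\item \textbf{Uniform bounds.} We have not characterized the achievable profiles under a known bound on $\sup|f_i|$. In Proposition \ref{prop:cont} each bias is bounded, but no common bound is imposed.
\item \textbf{Model assumptions.} We assumed a scalar parameter, independent rounds and known variances $v_i$. Dependent rounds and finite-sample rates would require further assumptions.
\end{enumerate}

\section{Conclusion}

Without ground truth, a bias can be a function of the covariates, be determined by the data distribution, and still not be learnable. Under second-moment assumptions the missing information is one number, the learnable power, and the data cannot supply it. The guarantees that remain are exactly those that dominate the squared distances from a point to the Wiener spiral, and the minimax cost is a quarter of the width of the prior range. A higher-moment bound removes this cost precisely when the agents' covariates contain no approximate common bit.

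\end{document}
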